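# Unified Performance Control for Non-Square Nonlinear Systems Whose Gains May Lose Rank: A Dense-Time Controllability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prescribed performance tracking for non-square strict-feedback systems with actuator faults, whose unknown drifts and gains are bounded on bounded state sets. Zhou, Zhao, Song and Chen require each gain to be made uniformly definite, at all times, by an auxiliary matrix. We require only that every short time interval contain a subinterval with control authority. Elsewhere the gains may be singular, zero or of arbitrary direction, and this may happen for all but an arbitrarily small fraction of the time. An explicit deterministic memoryless state feedback then enforces global or asymmetric error bounds and keeps all signals bounded. It needs one asymptotic lower bound on the length and strength of the subintervals. A single choice covers all power laws, and no deterministic controller can dispense with such information. For bounded Lipschitz gains that depend only on time, with faults in a compact set, the result is exact: either the design works for every drift and fault signal, or some drift and constant fault admit no bounded state and input trajectory at all.

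**Index Terms.** Non-square nonlinear systems, controllability condition, prescribed performance, actuator fault, singular gain.

## I. Introduction

Prescribed performance control (PPC) [1] and funnel control [2] keep a tracking error between given bounds without an accurate model. For multi-input systems, their scope is set mainly by what is assumed about the unknown gain matrix $g$.

The classical assumption is uniform definiteness of $g+g^T$ [1], [3]. It was relaxed to definiteness of $Pg+g^TP$, with an unknown diagonal $P$ in [4] and an unknown symmetric $P$ in [5]. Our starting point is Theorem 1 of Zhou, Zhao, Song and Chen [6]. It combines such auxiliary matrices with the unified performance bounds of [7], and treats non-square strict-feedback systems under partial loss of actuator effectiveness. The designer must know the signs of definiteness, an allocation matrix, and growth functions for the uncertainties.

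Other work relaxes parts of these requirements. An unknown sign is allowed in [5], [8], redundant faulty actuators of linear plants in [9], and faults that reverse the control direction in [10]. Dong, Guo and Berger [11] consider input limits and complete loss of actuation, and estimate how long an error bound survives the loss. Their gain is a nonnegative multiple of a definite matrix. Extremum seeking handles unknown time-varying directions, including smooth coefficients that pass through zero, and gives practical stability [12]–[14]. We know of no earlier design that guarantees prescribed bounds and bounded signals for unknown strict-feedback systems whose matrix gains keep rotating and losing rank under measurable faults.

This paper gives such a design. The contributions are as follows.

1. We replace the auxiliary matrices by a condition that is needed only on a dense family of short time windows (Assumption 3). Under it, Theorem 1 gives the conclusions of [6, Theorem 1]. The condition contains that of [6] (Lemma 1). It also covers uniformly continuous gains that keep uniform full row rank under the faults, and trigonometric polynomial gains that have full row rank at just one instant for each fault value (Lemma 2).
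2. The controller uses no sign, allocation matrix, growth function, reference derivative or adaptive state. Apart from dimensions, it knows only a function $\mu$ that bounds the size of the windows from below. Some knowledge of this kind is unavoidable for deterministic controllers (Proposition 1).
3. For bounded Lipschitz state-independent gains and a compact fault set, we give a necessary and sufficient rank condition (Theorem 2). Necessity holds even for inputs chosen with full knowledge of the plant.

Several ideas are borrowed. The derivative-free recursion follows [15], and weights that vanish at the initial time come from funnel control [2], [8]. Letting a periodic function of the error lock onto a useful input direction is due to Drakunov [16], and a similar phase appears in [13]. The new step is to confine this search to narrow pulses. The time needed to approach the boundary then has a lower bound that holds whatever the gain does.

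*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. We put $\underline\sigma(G)=\min_{|p|=1}|G^Tp|$, which is positive exactly when $G$ has full row rank. The indicator of a set $S$ is $1_S$. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere (a.e.).

## II. Problem Statement

Consider the system

$$
\begin{aligned}
\dot x_i&=f_i(X_i,t)+g_i(X_i,t)x_{i+1},\qquad i=1,\dots,N-1,\\
\dot x_N&=f_N(X_N,t)+g_N(X_N,t)u_a,\qquad y=x_1,
\end{aligned}\tag{1}
$$

where $x_i\in\mathbb R^{n_i}$, $X_i=(x_1,\dots,x_i)$ and $u_a\in\mathbb R^{n_{N+1}}$. Disturbances are included in $f_i$, and every $g_i$ may be non-square. The actuators obey

$$
u_a=\rho(t)u+\upsilon(t),\tag{2}
$$

where $\rho$ is measurable and diagonal with entries in $[0,1]$, and $\upsilon$ is measurable and bounded. Along a solution, the effective gains are

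$$
B_i(t)=g_i(X_i(t),t)\quad(i<N),\qquad B_N(t)=g_N(X_N(t),t)\rho(t).
$$

Let $e=y-y^*$ be the tracking error. The objective is to keep all closed-loop signals bounded and to ensure

$$
-1/\underline b_j(t)<e_j(t)<1/\bar b_j(t),\qquad t\ge0,\quad j=1,\dots,n_1,\tag{3}
$$

with $1/0=\infty$. The weights $\underline b_j,\bar b_j$ are specified in Section III-A.

**Assumption 1.** The reference $y^*$ is bounded and Lipschitz. Its current value and the state are available for feedback.

**Assumption 2.** The unknown $f_i$ and $g_i$ are measurable in $t$, continuous in $X_i$, and bounded on $\{|X_i|\le R\}\times[0,\infty)$ for each $R$.

**Definition 1.** Fix a solution of (1). A closed interval $J$ of length $\epsilon>0$ is an *$\epsilon$-window of stage $i$* if the following holds. For each subinterval $J'\subset J$ with $\operatorname{diam}X_i(J')\le\epsilon$ and each unit vector $p\in\mathbb R^{n_i}$, there is $\xi\in[-1,1]^{n_{i+1}}$ such that

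$$
p^TB_i(t)\xi\le-\epsilon\quad\text{for a.e. }t\in J'.\tag{4}
$$

Every closed subinterval of length $\epsilon'>0$ of an $\epsilon$-window is an $\epsilon'$-window.

**Assumption 3.** A function $\mu$ on $(0,1]$ with $0<\mu(h)\le h$ is known. For each $i$ and $R$ there is an unknown $h_0\in(0,1]$ such that, along any solution, every closed interval of length $h\le h_0$ on which $|X_i|\le R$ contains a $\mu(h)$-window of stage $i$.

**Remark 1.** The windows and the vectors $\xi$ are unknown, and different stages may have different windows. Outside the windows, only Assumption 2 restricts the gains. Decreasing $\mu$ near zero weakens Assumption 3. Hence $\mu(h)=e^{-1/h}$ covers every plant that satisfies it with some unknown power $h^r$.

The next two lemmas show the range of Assumption 3.

**Lemma 1.** Let Assumption 2 hold. Suppose that stage $i$ has a constant matrix $A$, a constant $\lambda>0$ and constants $C_R$ with the following property. Along any solution, on any interval where $|X_i|\le R$, there is an absolutely continuous symmetric positive definite $P(t)$ with

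$$
\|P\|,\|\dot P\|\le C_R,\qquad w^TPB_iA^Tw\ge\lambda|w|^2\quad\text{for all }w.
$$

Then stage $i$ satisfies Assumption 3 with $\mu(h)=h$.

*Proof:* Enlarge $C_R$ so that $\|B_i\|\le C_R$. Let $J$ be such an interval, of length $\epsilon$. Fix $t'\in J$ and a unit vector $p$, and put $w=P(t')^{-1}p$, so that $|w|\ge1/C_R$. For small $\epsilon$ and a.e. $t\in J$,

$$
p^TB_i(t)A^Tw=w^TP(t')B_i(t)A^Tw\ge(\lambda-C_R^2\|A\|\epsilon)|w|^2\ge\tfrac\lambda2|w|^2 .
$$

Thus $\xi=-A^Tw/(\|A\||w|)$ satisfies (4) once $\epsilon\le\lambda/(2C_R\|A\|)$ as well. $\square$

**Remark 2.** The hypotheses of Lemma 1 are supplied by [6, Assumptions 3 and 4], with the derivative of the auxiliary matrix taken along solutions, as in the proof given there. Up to sign, $A$ is the identity for $i<N$ and the allocation matrix for $i=N$.

Now suppose that $\rho(t)$ takes values in a nonempty compact set $\mathcal R$ of diagonal matrices with entries in $[0,1]$. Put $\mathcal R_N=\mathcal R$ and $\mathcal R_i=\{I\}$ for $i<N$. In formulas for a stage $i<N$, $\rho$ stands for $I$. For continuous $g_i$ define

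$$
\gamma_i(t,R)=\min_{|X|\le R,\ \rho\in\mathcal R_i}\underline\sigma\big(g_i(X,t)\rho\big),\qquad
c_i(h,R)=\inf_{t\ge0}\ \max_{t\le\tau\le t+h}\gamma_i(\tau,R).\tag{5}
$$

We omit $R$ when $g_i$ depends only on $t$.

**Lemma 2.** Stage $i$ satisfies Assumption 3, for every measurable $\rho(t)\in\mathcal R$, in each of the following cases.

- (a) For each $R$, $g_i$ is uniformly continuous on $\{|X_i|\le R\}\times[0,\infty)$ and $\inf_t\gamma_i(t,R)>0$. Here $\mu(h)=h$.
- (b) For each $R$, $g_i$ is Lipschitz on that set and $c_i(h,R)/\mu(h)\to\infty$ as $h\to0$.
- (c) The entries of $g_i=g_i(t)$ are trigonometric polynomials with arbitrary real frequencies, and for each $\rho\in\mathcal R_i$ the matrix $g_i(t)\rho$ has full row rank for at least one $t$. Here $\mu(h)=e^{-1/h}$.

*Proof:* Let $\omega_R(\epsilon)$ be the supremum of the change of $g_i$ on that set when the state and the time each change by at most $\epsilon$. Take an interval of length $h$ on which $|X_i|\le R$. It contains a time $t^*$ with $\gamma_i(t^*,R)\ge c_i(h,R)$. Let $J\ni t^*$ be a closed subinterval of length $\epsilon\le h$.

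Given $J'$ and $p$ as in Definition 1, fix $t'\in J'$. Put $G=g_i(X_i(t'),t^*)$ and $\xi=-\operatorname{sgn}(G^Tp)$, componentwise. Since $\rho(t)$ is diagonal and nonnegative,

$$
p^TG\rho(t)\xi=-\sum_j\rho_j(t)|(G^Tp)_j|\le-|\rho(t)G^Tp|\le-c_i(h,R).\tag{6}
$$

Hence $J$ is an $\epsilon$-window whenever $\epsilon+\sqrt{n_{i+1}}\,\omega_R(\epsilon)\le c_i(h,R)$. Taking $\epsilon=\mu(h)$ with $h$ small proves (a) and (b).

For (c), compactness gives $\rho^1,\dots,\rho^K\in\mathcal R_i$ such that each $\rho\in\mathcal R_i$ satisfies $\rho\ge\rho^k/2$ entrywise for some $k$. The trigonometric polynomial

$$
D(t)=\prod_{k=1}^K\det\big(g_i(t)(\rho^k)^2g_i(t)^T\big)
$$

is not identically zero, by analyticity. Since $g_i$ is bounded, $0\le D\le C\gamma_i^2$ for some $C$. Write $D(t)=\sum_{k=0}^rD_ke^{\mathrm i\nu_kt}$ with distinct $\nu_k$. Invertibility of the Vandermonde matrix bounds $|(D,\dot D,\dots,D^{(r)})(t)|$ away from zero, uniformly in $t$. Taylor's formula and equivalence of norms on polynomials of degree at most $r$ give

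$$
\max_{[t,t+h]}D\ge c'h^r-C'h^{r+1},\qquad h\le1,
$$

with $c',C'>0$ independent of $t$. Thus $c_i(h)$ is at least a positive multiple of $h^{r/2}$ for small $h$, and (b) applies. $\square$

## III. Main Result

### A. Performance Function

**Definition 2.** A weight $b:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous and bounded, and is Lipschitz and bounded away from zero on $[t_0,\infty)$ for every $t_0>0$.

All weights in (3) are assumed admissible. If they vanish at $t=0$, every initial error is allowed. Unequal upper and lower weights give asymmetric bounds.

The specification in [6] is $\mathcal H(-\underline\delta_j\varphi_j)<e_j<\mathcal H(\bar\delta_j\varphi_j)$. There $\mathcal H$ is odd, $C^1$ and strictly increasing on $(-1,1)$, with $\mathcal H(1)=\infty$. Also $\underline\delta_j,\bar\delta_j\in(0,1]$, and $\varphi_j$ is Lipschitz with values in $[\varphi_f,1]$, $\varphi_f>0$. To enforce it, take

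$$
\bar b_j(t)=\max\big\{1/\mathcal H(\bar\delta_j\varphi_j(t)),\ \min(t,1)\big\}
$$

and define $\underline b_j$ likewise with $\underline\delta_j$. These weights are admissible, because $\max\{1/\mathcal H,c\}$ is Lipschitz on compact subsets of $(0,1]$ for each $c>0$. They give bounds at least as tight as those of [6] and allow the same initial errors.

### B. Error Transformation

Given admissible weights, let $\Omega(t)=\{z\in\mathbb R^n:\bar b_j(t)z_j<1,\ \underline b_j(t)z_j>-1\text{ for all }j\}$. On this box define

$$
W(z,t)=\sum_{j=1}^n\Big(\frac1{1-\bar b_j(t)z_j}+\frac1{1+\underline b_j(t)z_j}\Big),\qquad q=\nabla_zW.\tag{7}
$$

**Lemma 3.** For each $t_0>0$ there is $C$ such that, for $t\ge t_0$ and along any locally absolutely continuous $z(t)\in\Omega(t)$,

$$
|z|\le C,\qquad |q|\le CW^2,\qquad |\dot W-q^T\dot z|\le CW^2,\qquad |\dot q|\le CW^3(1+|\dot z|).
$$

Moreover, $|q|\ge1$ whenever $W\ge C$.

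*Proof:* Choose $\beta>0$ such that, on $[t_0,\infty)$, all weights lie in $[\beta,1/\beta]$ and are $1/\beta$-Lipschitz. Then $|z_j|<1/\beta$. Each fraction in (7) lies in $(0,W]$, and $W\ge1$. The upper bounds follow by differentiating (7) and

$$
q_j=\bar b_j(1-\bar b_jz_j)^{-2}-\underline b_j(1+\underline b_jz_j)^{-2}.
$$

If $W>2n$, some fraction in (7) is at least $W/(2n)>1$, and the other fraction with the same index $j$ is then less than one. So $|q_j|\ge\beta W^2/(4n^2)-1/\beta$. $\square$

### C. Controller Design

Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\chi=1$ on $[1/4,3/4]$. For integers $s\ge2$ and $k\ge1$, let $\Gamma_s^k:\mathbb R\to[-1,1]^k$ be the smooth 1-periodic function with components

$$
\Gamma^k_{s,j}(\theta)=\chi(s^2\theta)\cos(2\pi s^{2j+2}\theta),\qquad0\le\theta<1,\quad j=1,\dots,k.\tag{8}
$$

It vanishes on $[s^{-2},1]$. During its short pulse it passes close to every point of the cube.

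**Lemma 4.** For each $\xi\in[-1,1]^k$ there is $\theta$ with $|\Gamma_s^k(\theta)-\xi|\le2\pi\sqrt k\,s^{-2}$.

*Proof:* Put $M=s^2$ and write $\xi_j=\cos2\pi\alpha_j$ with $\alpha_j\in[0,1/2]$. Let $m_0=\lfloor M/2\rfloor$, $m_j=\lfloor M\alpha_j\rfloor$ and $\tau=\sum_{j=0}^km_jM^{-j-1}$. Then $|\tau-1/2|\le1/M\le1/4$, so $\chi(\tau)=1$. For $j\ge1$, both $\alpha_j$ and the fractional part of $M^j\tau$ lie in $[m_j/M,(m_j+1)/M)$. Take $\theta=\tau/M$. $\square$

Choose any integer $\ell_0\ge2$, and define

$$
s_\ell=\big\lceil1/\mu(\ell^{-3})\big\rceil\ge\ell^3,\qquad
\Phi^k(W,t)=\sum_{\ell\ge\ell_0}\chi(W-\ell)\,s_\ell^4\,\Gamma^k_{s_\ell}\big(s_\ell^6(W+s_\ell^2t)\big).\tag{9}
$$

At most one term is nonzero. The function $\Phi^k$ is smooth and 1-periodic in $t$. Hence it and its first derivatives are bounded wherever $W$ is bounded.

Let $K_i\in\mathbb R^{n_{i+1}\times n_i}$ be arbitrary constant matrices, possibly zero. The controller is built recursively.

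***Step 1:*** Put $a_0=y^*$ and $z_1=x_1-a_0=e$. Let $\Omega_1$ and $W_1$ be the box and the function (7) for $z_1$, with the weights in (3).

***Step $i$ ($i=2,\dots,N$):*** Put $z_i=x_i-a_{i-1}$. Let $\Omega_i$ and $W_i$ be the box and the function (7) for $z_i$, with all weights equal to $\min(t,1)$.

At every step, the virtual or actual control is

$$
a_i=-K_iz_i+\Phi_i,\qquad\Phi_i=\Phi^{n_{i+1}}(W_i,t),\qquad u=a_N.\tag{10}
$$

The following lemma handles each step.

**Lemma 5.** Let Assumptions 2 and 3 hold, and let $0<t_0<T\le\infty$. Suppose that along a solution on $[t_0,T)$ we have $z_i(t)\in\Omega_i(t)$ and, for some constant $R$,

$$
\dot z_i=F(t)+B_i(t)\Phi_i,\qquad|F|\le R,\qquad|X_i|\le R,\qquad|\dot X_i|\le R(1+|\Phi_i|).\tag{11}
$$

Then $W_i$ is bounded on $[t_0,T)$.

*Proof:* Drop the index $i$ and put $k=n_{i+1}$. The gain $B$ is bounded by Assumption 2. Below, $C$ denotes constants independent of $\ell$.

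Suppose that $W$ is unbounded. For every large integer $\ell$ there are then $t_1<t_2$ in $[t_0,T)$ with

$$
W(t_1)=\ell+\tfrac14,\qquad W(t_2)=\ell+\tfrac34,\qquad\ell+\tfrac14\le W\le\ell+\tfrac34\ \text{ on }[t_1,t_2].\tag{12}
$$

Write $s=s_\ell$, $\Gamma=\Gamma_s^k$ and $\theta(t)=s^6(W(t)+s^2t)$. On $[t_1,t_2]$ we have $\Phi=s^4\Gamma(\theta)$. Lemma 3, (11) and $\ell^3\le s$ give, for large $\ell$,

$$
\dot\theta\le s^6\big(s^2+C\ell^2+s^4q^TB\,\Gamma(\theta)\big),\tag{13}
$$

$$
|q|\ge1,\qquad|\dot q|\le Cs^5,\qquad|\dot X|\le Cs^4.\tag{14}
$$

We use the substitution formula for absolutely continuous functions: for a Borel set $S$,

$$
\int_{\theta(t')}^{\theta(t'')}1_S(\sigma)\,d\sigma=\int_{t'}^{t''}1_S(\theta(t))\,\dot\theta(t)\,dt.\tag{15}
$$

*The crossing takes time at least $\ell^{-3}$.* Let $S=[s^{-2},1]+\mathbb Z$, on which $\Gamma=0$, and let $\Delta=t_2-t_1$. An interval of length $L$ meets $S$ in measure at least $(1-s^{-2})L-1$. Since $\theta(t_2)-\theta(t_1)=s^6(\frac12+s^2\Delta)$, (13) and (15) give

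$$
(1-s^{-2})\,s^6\big(\tfrac12+s^2\Delta\big)-1\le s^6(s^2+C\ell^2)\Delta .
$$

The terms $s^8\Delta$ cancel. Dividing by $s^6$ leaves

$$
(1+C\ell^2)\Delta\ge\tfrac12(1-s^{-2})-s^{-6}\ge\tfrac14 .
$$

Hence $\Delta\ge\ell^{-3}$ for large $\ell$. By Assumption 3 and $1/s\le\mu(\ell^{-3})$, the interval $[t_1,t_2]$ contains a $1/s$-window $J$.

*The crossing cannot contain such a window.* Divide $J$ into $s^6$ intervals of length $s^{-7}$, and let $J'=[t',t'']$ be one of them. By (14), for large $\ell$,

$$
\operatorname{diam}X(J')\le Cs^{-3}\le1/s,\qquad|q(t)-q(t')|\le Cs^{-2}\quad(t\in J').
$$

Apply Definition 1 with $p=q(t')/|q(t')|$ to obtain $\xi$. By Lemma 4, the open 1-periodic set

$$
U=\{\sigma:|\Gamma(\sigma)-\xi|<7\sqrt k\,s^{-2}\}
$$

is nonempty. For a.e. $t\in J'$ with $\theta(t)\in U$,

$$
\begin{aligned}
q(t)^TB\,\Gamma(\theta)&=q(t')^TB\xi+q(t')^TB\big(\Gamma(\theta)-\xi\big)+\big(q(t)-q(t')\big)^TB\,\Gamma(\theta)\\
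&\le|q(t')|\big(-s^{-1}+Cs^{-2}\big)\le-\frac1{2s},
\end{aligned}
$$

where we used $|q(t')|\ge1$ and took $\ell$ large. At these times (13) yields $\dot\theta\le s^6(s^2+C\ell^2-s^3/2)<0$.

The right side of (15) with $S=U$ is therefore nonpositive. Its left side would be positive if $\theta(t'')-\theta(t')\ge1$. So the increment of $\theta$ over $J'$ is less than one.

Summing, the increment of $\theta$ over $J$ is less than $s^6$. As $J$ has length $1/s$, the increment of $W$ over $J$ is less than $1-s\le-1$. This contradicts (12). $\square$

## IV. Stability Analysis

**Theorem 1.** Consider (1)–(2) under Assumptions 1–3, with admissible weights and the controller (9)–(10). For every initial state such that $e(0)$ satisfies (3), the closed loop has a solution. Every maximal solution exists on $[0,\infty)$ and has the following properties.

1. All signals $x_i$, $a_i$, $W_i$ and $u$ are bounded, and $u$ is Lipschitz on $[t_0,\infty)$ for each $t_0>0$.
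2. The bounds (3) hold with a uniform margin: for some $\eta>0$, $\bar b_je_j\le1-\eta$ and $\underline b_je_j\ge-1+\eta$ for all $j$ and $t\ge0$.

*Proof:* Let $\mathcal D$ be the set of $(t,X_N)$, $t\ge0$, for which successively $z_1\in\Omega_1(t),\dots,z_N\in\Omega_N(t)$. It is relatively open, and the feedback is continuous on it. It contains the initial point because $\Omega_i(0)=\mathbb R^{n_i}$ for $i\ge2$. Carathéodory's theorem gives a solution.

Consider a maximal solution in $\mathcal D$, defined on $[0,T)$, and fix $t_0\in(0,T)$. On $[0,t_0]$ all signals are bounded by continuity. On $[t_0,T)$ all $z_i$ are bounded by Lemma 3.

We show by induction that $a_i$ and $X_i$ are bounded and Lipschitz on $[t_0,T)$. For $i=0$, with $X_0$ empty, this is Assumption 1. Suppose it holds for $i-1$. Then $x_i=z_i+a_{i-1}$ is bounded, and so are $X_i$, $f_i$ and $g_i$ along the solution. By (10), $\dot z_i=F_i+B_i\Phi_i$ with

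$$
\begin{aligned}
F_i&=f_i+B_i(z_{i+1}-K_iz_i)-\dot a_{i-1}\qquad(i<N),\\
F_N&=f_N+g_N\upsilon-B_NK_Nz_N-\dot a_{N-1}.
\end{aligned}
$$

Thus $F_i$ is bounded. Since $\dot x_i=\dot z_i+\dot a_{i-1}$ and $X_{i-1}$ is Lipschitz, (11) holds for some $R$. Lemma 5 shows that $W_i$ is bounded.

It follows that $\Phi_i$, $\dot z_i$ and $\dot x_i$ are bounded. By Lemma 3, so is $\dot W_i$. Then (9) and (10) show that $a_i$ is bounded and Lipschitz, which completes the induction.

If $T<\infty$, the Lipschitz function $X_N$ has a limit at $T$. The denominators in $W_i$ stay above $1/\sup W_i$. Taking $i=1,\dots,N$ in turn shows that the limit point lies in $\mathcal D$, so the solution can be continued. This contradicts maximality, and hence $T=\infty$. Property 1 is proved, and property 2 holds with $\eta=1/\sup W_1$. $\square$

**Remark 3.** By Remark 2 and Section III-A, Theorem 1 covers the plants and specifications of [6, Theorem 1]. The pulses of stage $i$ are off while $W_i\le\ell_0$. When they are on, their amplitude and frequency can be very large. The theorem assumes exact measurements and no prescribed limits on the input or its rate.

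We next show that, for Lipschitz time-varying gains, no design can cover more.

**Theorem 2.** Let every $g_i=g_i(t)$ be bounded and Lipschitz on $[0,\infty)$, and let $\mathcal R$ and $c_i$ be as in (5). The following are equivalent.

- (i) $c_i(h)>0$ for all $h>0$ and all $i$.
- (ii) For some $\mu$, the controller (9)–(10) gives the conclusions of Theorem 1 for all $y^*$ and $f_1,\dots,f_N$ satisfying Assumptions 1 and 2, all admissible weights, and all faults (2) with $\rho(t)\in\mathcal R$.
- (iii) For every constant $\rho\in\mathcal R$ and all $f_1,\dots,f_N$ satisfying Assumption 2, system (1)–(2) with $\upsilon=0$ has at least one solution on $[0,\infty)$ with bounded state and bounded input.

*Proof:* If (i) holds, take $\mu(h)=h\min\{1,c_1(h),\dots,c_N(h)\}$. Lemma 2(b) and Theorem 1 give (ii). Clearly (ii) implies (iii). We assume that $c_i(h)=0$ for some $i$ and $h$, and disprove (iii).

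*A limiting gain.* There are $t_k\ge0$ with $\gamma_i\le1/k$ on $[t_k,t_k+h]$. By the Arzelà–Ascoli theorem, along a subsequence $g_i(t_k+\cdot)$ converges uniformly on $[0,h]$ to a Lipschitz $\bar g$. Then

$$
\min_{\rho\in\mathcal R_i}\underline\sigma(\bar g(t)\rho)=0\qquad\text{for all }t\in[0,h].
$$

If $(t_k)$ has a finite limit point, replace every $t_k$ by it, which does not change $\bar g$. Otherwise pass to a subsequence with $t_{k+1}>t_k+h$. The intervals $[t_k,t_k+h]$ are now all equal or pairwise disjoint.

*An unactuated direction.* The rank of $\bar g(t)\rho$ depends on $\rho$ only through the positions of its zero entries. So there are only finitely many distinct sets $\{t:\underline\sigma(\bar g(t)\rho)=0\}$. They are closed and cover $[0,h]$, so one of them contains an open interval. Fix the corresponding $\rho\in\mathcal R_i$.

Choose $t^*$ in that interval at which the rank $r<n_i$ of $\bar g\rho$ is largest. Select $r$ columns that are independent at $t^*$. Near $t^*$ they remain independent and span the range. The orthogonal projector $\Pi(t)$ onto the orthogonal complement of the range is therefore Lipschitz near $t^*$. Take a unit vector $p_0$ in the range of $\Pi(t^*)$ and normalize $\Pi(t)p_0$. On a closed interval $E$ of length $|E|>0$, this gives a unit vector $p(t)$, with some Lipschitz constant $L$, such that $p^T\bar g\rho=0$.

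*A drift that forces escape.* Let $\kappa=L+1+2\pi/|E|$, and put

$$
f_i(X_i,t)=\kappa(1+|x_i|^2)\,p(t-t_k)\qquad\text{for }t\in t_k+E.
$$

Set $f_i=0$ at other times and $f_j=0$ for $j\ne i$. Assumption 2 holds. Use the chosen $\rho$ as the constant fault if $i=N$, and any element of $\mathcal R$ otherwise.

Suppose that there is a solution with bounded state and input, and write $x_{N+1}=u$. By uniform convergence, for large $k$ we have $|p(t-t_k)^Tg_i(t)\rho\,x_{i+1}(t)|\le1$ on $t_k+E$. There $w=p(t-t_k)^Tx_i$ satisfies

$$
\dot w\ge\kappa(1+|x_i|^2)-L|x_i|-1\ge\frac{2\pi}{|E|}(1+w^2).
$$

So $\arctan w$ increases by at least $2\pi$, which is impossible. $\square$

**Remark 4.** The under-actuated case is left open in [6]. If $n_{i+1}<n_i$ for some $i$, then $c_i\equiv0$. For the gains of Theorem 2, an extension to that case must therefore restrict the drifts further than Assumption 2 does.

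Finally, the dependence of the design on $\mu$ cannot be removed. Consider the scalar plant $\dot x=d(t)+g(t)u$ with $x(0)=0$ and the requirement $|x|<1$. By a deterministic controller we mean any causal rule that assigns a locally bounded measurable input on $[0,T)$ to each continuous path $x:[0,T)\to(-1,1)$.

**Proposition 1.** For every deterministic controller there are a measurable $d$ with $|d|\le2$ and a 1-Lipschitz $g:[0,\infty)\to[0,1]$ such that a closed-loop solution reaches the boundary at $t=1$. The gain vanishes only at $t=1$ and satisfies condition (i) of Theorem 2 with $\mathcal R=\{1\}$.

*Proof:* Let $u^*$ be the response to $x(t)=t$ on $[0,1)$, and put $V(t)=1+\sup_{[0,t]}|u^*|$. Define

$$
g(t)=\int_t^1\frac{d\tau}{V(\tau)}\quad(t\le1),\qquad g(t)=\min\{t-1,1\}\quad(t\ge1).
$$

This gain has the stated properties. Since $V$ is nondecreasing, $g\le1/V$ and so $|gu^*|\le1$ on $[0,1)$. Put $d=1-gu^*$ there and $d=0$ afterwards. Then $x(t)=t$ solves the closed loop on $[0,1)$. $\square$

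**Remark 5.** If $|u^*(t)|\le C(1-t)^{-r}$ with $r\ge1$, the same argument works with $g=\min\{1,|1-t|^r\}$ and $|d|\le1+C$. A controller that tolerates all zeros of finite order must therefore respond faster than any power of the inverse distance to the boundary.

## V. Illustrative Example

Both examples are verified analytically.

### A. Rotating and singular gains (square case)

Let $N=2$ and

$$
g_1(t)=\begin{bmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{bmatrix},\qquad
g_2(t)=\begin{bmatrix}\sin^3t&0\\0&\cos(\sqrt2\,t)\end{bmatrix}.
$$

Let the entries of $\rho(t)$ vary measurably in $[\underline\rho,1]$, with $\underline\rho>0$ unknown. Since $g_1(0)=I=-g_1(\pi)$, no positive definite $P$ makes $Pg_1+g_1^TP$ definite with a fixed sign. In addition, $g_2$ loses rank infinitely often. Nevertheless, Lemma 2(c) applies, and Theorem 1 holds with $\mu(h)=e^{-1/h}$ for all drifts satisfying Assumption 2.

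Pointwise rank alone is not enough. Replace the angle $t$ in $g_1$ by $t^2$, and take $f_1=(1,0)^T$ and $f_2=0$. If the state and input were bounded, $x_2$ would be Lipschitz. Integration by parts would then give $\int_t^{t+1}g_1x_2\,d\tau\to0$. Hence $x_1(t+1)-x_1(t)\to(1,0)^T$, contradicting boundedness. So the continuity requirements in Lemma 2(a) and Theorem 2 cannot simply be dropped.

### B. Spacecraft with wheel outages (non-square case)

Take the four-wheel model used in [6], with a constant unknown inertia $J_s>0$ and a bounded disturbance $d_0$. Add an unknown diagonal matrix $\Sigma$ of wheel polarities $\pm1$:

$$
J_s\dot x=-x\times J_sx+D_w\Sigma u_a+d_0(t),\qquad D_w=\big[\,I_3,\ (1,1,1)^T/\sqrt3\,\big].
$$

Let $\mathcal R$ consist of the effectiveness matrices with at least three entries in $[\underline\rho,1]$, where $\underline\rho>0$. Any three columns of $D_w$ are independent, so Lemma 2(a) applies. One wheel may thus be dead at each instant, and the dead wheel may change arbitrarily fast.

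The condition of [6] can fail here. For $\Sigma=\operatorname{diag}(-1,1,1,1)$, $\rho=\operatorname{diag}(1,1,1,0)$ and any allocation matrix $A=[I_3,\Lambda]$, we have $g\rho A^T=J_s^{-1}\operatorname{diag}(-1,1,1)$. This matrix has real eigenvalues of both signs, so no auxiliary matrix exists.

Now let $0<\delta<1$, and require $\rho(t)\in\mathcal R$ only on

$$
O=\bigcup_{k\ge1}\ \bigcup_{j\ge0}\ \big[j2^{-k},\ j2^{-k}+\delta4^{-k}\big].
$$

This set has measure at most $\delta$ between consecutive integers. Given an interval of length $h\le1$, choose $k$ with $h/4<2^{-k}\le h/2$. The interval contains a dyadic interval of length $2^{-k}$, and hence a piece of $O$ of length at least $\delta h^2/16$.

By the computation (6), every closed interval in $O$ of sufficiently small length $\epsilon$ is an $\epsilon$-window. Assumption 3 therefore holds with $\mu(h)=h^3$, for every $\delta$. One controller achieves (3) with bounded signals even if all four wheels are dead outside $O$, that is, for a fraction at least $1-\delta$ of the time.

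## VI. Conclusion

Prescribed performance with bounded signals is achievable for the non-square systems (1) when control authority is present on a dense family of time windows with a known asymptotic size bound. This strictly extends the auxiliary-matrix condition of [6]. For bounded Lipschitz state-independent gains and compact fault sets, the resulting rank condition is also necessary. We have not proved necessity for state-dependent gains, nor optimized the amplitudes and frequencies of the controller.

## References

[1] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[3] H. Xu and P. A. Ioannou, "Robust adaptive control for a class of MIMO nonlinear systems with guaranteed error bounds," *IEEE Trans. Autom. Control*, vol. 48, 2003.

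[4] X. Huang and Y. Song, "Distributed and performance guaranteed robust control for uncertain MIMO nonlinear systems with controllability relaxation," *IEEE Trans. Autom. Control*, vol. 68, pp. 2460–2467, 2023.

[5] B. Zhou, X. Huang, and Y. Song, "Asymptotic tracking control of uncertain MIMO nonlinear systems with less conservative controllability conditions," arXiv:2208.01822.

[6] B. Zhou, K. Zhao, Y. Song, and Z. Chen, "Unified performance control for non-square nonlinear systems with relaxed controllability," arXiv:2411.13252.

[7] K. Zhao, F. L. Lewis, and L. Zhao, "Unifying performance specifications in tracking control of MIMO nonlinear systems with actuation faults," *Automatica*, vol. 155, 111102, 2023.

[8] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

[9] T. Berger, "Fault tolerant funnel control for uncertain linear systems," arXiv:1912.02030.

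[10] J. Ni, Y. Song, X. Huang, and Y. Wang, "Leader–follower consensus control with hierarchical prescribed performance for nonlinear multi-agent systems under reversing actuator faults," *Automatica*.

[11] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837.

[12] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, pp. 1107–1122, 2013.

[13] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Syst. Control Lett.*, vol. 63, 2014.

[14] F. Mazenc, M. Malisoff, and E. Fridman, "Extremum seeking for linear time-varying systems with unknown control directions," arXiv:2408.13344.

[15] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

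[16] S. V. Drakunov, "Sliding mode control of the systems with uncertain direction of control vector," in *Proc. 32nd IEEE Conf. Decision and Control*, 1993.
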